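\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{procedure}{Procedure}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\pow}{\mathrm{power}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cf}[1]{\mathbf{1}\{#1\}}
\newcommand{\br}{\bar\rho}

\title{FDR control with oracle power on composite nulls\\ under unknown correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many composite nulls are tested, the empirical distribution of the data can be used to sharpen $p$-values. Existing justifications rely on independence or weak dependence. We show that for jointly Gaussian observations neither is needed, and that nothing has to be known about the correlations. First, we construct sharpened $p$-values for which the Benjamini--Hochberg procedure controls the false discovery rate (FDR), with essentially the Benjamini--Yekutieli correction. Second, for an arbitrary set of null means in $\Reals^d$ and bounded null variances, we give one procedure that controls the FDR for every number of hypotheses and every correlation structure. As the signals move away from the null set, it attains the power of an oracle that knows all the marginal distributions, and the worst-case order of its loss cannot be improved. If the null set is bounded, sparsity alone gives oracle power. Both procedures come from comparing the data with a correlated copy that never has to be generated.
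\end{abstract}

\section{Introduction}\label{sec:intro}

The usual $p$-value for a composite null is a maximum over the null distributions. In multiple testing this treats every true null as if it were least favorable, and the loss of power can be large. Chi \cite{chi} observed that the data rule out most such configurations, because the mixture of the null distributions has to fit under the empirical distribution, up to a small margin. Maximizing under this constraint gives smaller $p$-values. His results concern finitely many null distributions and independent observations.

Many later methods also learn the null configuration from the ensemble. They include discarding conservative $p$-values \cite{ellis,zhao}, localizing the distribution of nuisance parameters \cite{iwr}, and filtering, mirroring or estimating the type I error in replication and mediation studies \cite{deng,liulin,adafilter}. Their finite-sample guarantees need independence or special forms of dependence, and their asymptotic guarantees need empirical averages to converge. Discarding can already fail for two negatively correlated normal statistics \cite{ellis}.

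In applications the observations are often $z$-scores that are jointly Gaussian, or nearly so, with strong and unknown correlations. Their histogram then need not resemble its expectation, however many there are \cite{efron}. Methods that adjust for correlation require it to be known or estimable \cite{fan,fithian}. Without such information, one can apply the Benjamini--Hochberg (BH) procedure \cite{bh} to maximum $p$-values, with the correction of Benjamini and Yekutieli \cite{by}; see \cite{lyu} for recent work on the uncorrected procedure. One can also restrict the maximum to a simultaneous confidence region, in the manner of \cite{bb,rsw}. With $n$ hypotheses, however, such a region has radius about $\sqrt{2\ln n}$, which is the scale of the signals themselves.

This article shows that the null configuration can be exploited under arbitrary unknown correlation. The starting point is the following. Shrink the Gaussian noise by a factor $\rho$ and add fresh noise with the same covariance, scaled to restore the variance. The result is a correlated copy of the null observations. We cannot generate this copy, since the covariance is unknown. However, the conditional expectation of the number of its points in a given set is a sum of terms, each depending on one observation and its marginal distribution only. This sum can take the place of the expected number of false rejections.

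Section \ref{sec:bh} uses the sum to define $p$-values. For one-sided tests, they interpolate between the maximum $p$-value and the $p$-value under the true mixture. The BH procedure at level $b$ applied to them has $\fdr\le b(2+\ln n)$.

Section \ref{sec:local} contains the main result. We prove that, whatever the correlations, Gaussian observations that fall in a set far from their means are greatly outnumbered by those that fall just outside it. This gives a procedure that compares counts in neighboring cells. It controls the FDR at the nominal level for every $n$. If the means of the false nulls have norm at most $r$ and are at distance at least $t$ from the null set, its power is within $O(\ln(rt)/t)$ of that of the best rejection region chosen with knowledge of all the marginal distributions. Section \ref{sec:lower} shows that this order is sharp. For replication across $d$ studies, the squared signal strength needed can be $d$ times smaller than with maximum $p$-values.

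Several ingredients are borrowed. Rotating a pair of independent Gaussian vectors is Fernique's device \cite{fernique}. Small rotations have been used to show that Gaussian fields have many near-maximal points \cite{chatterjee,dez}. Conditionally independent copies of the data underlie the tests of Besag and Clifford \cite{besag}, and the factor 2 in our bounds is of the same kind as the one for posterior predictive $p$-values \cite{meng}. The lower bound uses a truncated second moment, as in \cite{ingster}.

Section \ref{sec:disc} discusses the limits of the results. Proofs are in the Appendix.

\subsection{Assumptions and notation}

We write $\|x\|$ for the maximum norm on $\Reals^d$, $\dist$ for the corresponding distance, $|x|$ for the Euclidean norm, and $\bar\Phi=1-\Phi$ for the standard normal tail. We often use $2\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$.

Let $\CP$ be any nonempty set of pairs $(\theta,\Sigma)$ of a mean vector and a covariance matrix, and let $\Theta\subset\Reals^d$ be the set of means that occur in it. Given $X_1,\ldots,X_n\in\Reals^d$, the nulls are
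\[
H_i:\ X_i\sim N(\theta,\Sigma)\ \text{ for some } (\theta,\Sigma)\in\CP .
\]
Let $\CN$ be the set of true nulls, with parameters $(\theta_i,\Sigma_i)$. Our only assumption on dependence is that
\begin{equation}\label{eq:joint}
(X_i)_{i\in\CN}\ \text{ is jointly Gaussian.}
\end{equation}
The cross-covariances are arbitrary, and the joint law may be singular. For error control, the observations under false nulls may have any distributions and may depend on the others in any way. Models with random parameters, such as the random mixture model of \cite{chi}, are covered by conditioning on the parameters.

Let $n_1=n-|\CN|$ and $a=n_1/n$. If a procedure makes $R$ rejections, of which $V$ are false, then
\[
\fdr=E\Big[\frac{V}{R\vee1}\Big],\qquad \pow=\frac{E(R-V)}{n_1}\quad(n_1\ge1).
\]

\section{Testing based on resampled probabilities}\label{sec:bh}

Let $s:\Reals^d\to\Reals$ be a Borel function whose small values are significant. Put $s_i=s(X_i)$ and $D_t=\{x:s(x)\le t\}$. Fix $\rho\in[0,1)$ and write $\br=\sqrt{1-\rho^2}$. Also fix $\gamma\ge0$ and a Borel set $K\subset\Reals^d$ such that $P(\zeta\notin K)\le\gamma$ whenever $\zeta\sim N(0,\Sigma)$ and $(\theta,\Sigma)\in\CP$. Define
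\begin{equation}\label{eq:u}
u(t,x)=\sup_{(\theta,\Sigma)\in\CP}P(x^*\in D_t,\ \zeta^*\in K),
\end{equation}
where
\[
x^*=\theta+\rho(x-\theta)+\br\zeta,\qquad \zeta^*=\br(x-\theta)-\rho\zeta,\qquad \zeta\sim N(0,\Sigma).
\]
If $u$ is not Borel, or is hard to compute, it may be replaced by any Borel upper bound that is nondecreasing in $t$. Let
\[
M_n(t)=\frac1n\sum_{j=1}^n u(t,X_j).
\]
We use $M_n(s_i)$ as the $p$-value of $H_i$.

The simplest choice is $K=\Reals^d$ and $\gamma=0$. If also $\rho=0$, then $M_n(s_i)$ is the maximum $p$-value. The vector $\zeta^*$ is the noise that would carry $x^*$ back to $x$. A smaller $K$ therefore discounts null distributions under which that step is atypical.

\begin{procedure}\label{proc:bh}
Given $b\in(0,1)$, sort the $s_i$ as $s_{(1)}\le\cdots\le s_{(n)}$. Let $R$ be the largest $k$ with $M_n(s_{(k)})\le bk/n$, and reject the $H_i$ with $s_i\le s_{(R)}$. If there is no such $k$, make no rejection.
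\end{procedure}

\begin{theorem}\label{thm:bh}
Under \eqref{eq:joint}, the following hold for every $n$.
\begin{enumerate}
\item[1)] Procedure \ref{proc:bh} satisfies
\[
\fdr\le(b+\gamma)\sum_{k=1}^n\frac1{k-1/2}\le(b+\gamma)(2+\ln n).
\]
\item[2)] The rule that rejects $H_i$ when $M_n(s_i)\le b/n$ satisfies $P(V\ge1)\le2(b+\gamma)$.
\item[3)] For each $t$, the expected number of $i$ such that $X_i\in D_t$ and Procedure \ref{proc:bh} does not reject $H_i$ is at most $nE[M_n(t)]/b$.
\end{enumerate}
\end{theorem}

The sum in 1) exceeds the factor $\sum_{k\le n}1/k$ of \cite{by} by less than $2\ln2$. In the next two examples, $\ell_n=\sqrt{2\ln n}$, $n_1=\lceil n^{1-\kappa}\rceil$ with $\kappa\in(0,1)$, and $\alpha$ is the target FDR.

\begin{example}\label{ex:one}
Let the null distributions be $N(\theta,1)$ with $\theta\le0$. Take $s(x)=-x$, $K=\Reals$ and $b=\alpha/(2+\ln n)$. The $p$-value of an observation $x$ is
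\[
M_n(-x)=\frac1n\sum_{j=1}^n\bar\Phi\Big(\frac{x-\rho X_j}{\br}\Big).
\]
If $X_j\sim N(\mu_j,1)$, its expectation is $n^{-1}\sum_j\bar\Phi(x-\rho\mu_j)$. As $\rho$ goes from 0 to 1, the contribution of the true nulls thus moves from the maximum probability to the true mixture probability.

Suppose the true nulls have mean $-\nu\ell_n\le0$ and the false nulls have mean $\mu\ell_n>0$. If $\mu+\rho\nu>\sqrt\kappa$, choose $\mu'\in(\rho\mu,\mu)$ with $\mu'+\rho\nu>\sqrt\kappa$. Then
\[
nE[M_n(-\mu'\ell_n)]\le n^{1-(\mu'+\rho\nu)^2}+n_1n^{-(\mu'-\rho\mu)^2}=o(bn_1).
\]
By part 3), the power tends to 1, whatever the correlations. For comparison, a cutoff of order $n_1/n$ has the boundary $\mu=\sqrt\kappa$ when applied to maximum $p$-values, and $\mu+\nu=\sqrt\kappa$ when applied to $p$-values computed from the true null distribution.
\end{example}

\begin{example}\label{ex:rep}
To test whether an effect is positive in all of $d$ studies, let $\Theta=\{\theta:\min_j\theta_j\le0\}$, $\Sigma=I$ and $s(x)=-\min_jx_j$. Take $b=\gamma=\alpha/(4+2\ln n)$ and $K=[-c,c]^d$, with $c=\sqrt{2\ln(d/\gamma)}=o(\ell_n)$. Suppose the true nulls follow $N(0,I)$, and the false nulls are shifted by $\mu\ell_n$ in every coordinate. The boundary for maximum $p$-values is $\mu^2=\kappa$. We claim that the power of Procedure \ref{proc:bh} tends to 1 if $d\mu^2>\kappa$ and $\rho$ is close enough to 1.

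Choose $0<\mu''<\mu'<\mu$ with $d\mu''^2>\kappa$, and let $t=-\mu'\ell_n$. We have
\[
\zeta=\br(x^*-\theta)-\rho\zeta^*,\qquad x-x^*=-(1-\rho)(x^*-\theta)+\br\zeta^*.
\]
On the event in \eqref{eq:u}, the first identity gives $\|\zeta\|\ge\br\mu'\ell_n-c$. Hence $u(t,x)\le n^{-\delta}$ for some $\delta>0$ and all large $n$. If $\min_jx_j<\mu''\ell_n$, the two identities give $\|\zeta\|\ge2\ell_n$ for large $n$, provided $\br(\mu'-\mu'')>2(1-\rho)$. For such $x$, $u(t,x)\le dn^{-4}$. Therefore
\[
nE[M_n(t)]\le n^{-\delta}\big(n_1+n^{1-d\mu''^2}\big)+dn^{-3}=o(bn_1),
\]
and part 3) proves the claim.
\end{example}

\section{Testing based on local counts}\label{sec:local}

\subsection{Outlines}

Procedure \ref{proc:bh} needs a statistic $s$ and a value of $\rho$ suited to the unknown configuration. We now remove both choices. Throughout this section, the diagonal entries of every $\Sigma$ in $\CP$ are at most 1. Any other known bound can be reduced to this one by scaling. The set $\Theta$ remains arbitrary.

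At distance $t$ from its mean, a standard normal density increases by a factor of about $e^{ht}$ over a short step of length $h$ toward the mean. The next theorem says that the realized counts show growth of this kind under any correlation, even though they may be far from their expectations.

\begin{theorem}\label{thm:ineq}
Let $Y_1,\ldots,Y_m\in\Reals^d$ be jointly Gaussian, with every coordinate of variance at most 1. For every nonempty Borel set $D$ and $0<h\le3t$,
\begin{equation}\label{eq:ineq}
E\left[\frac{\#\{i:\ Y_i\in D,\ \|Y_i-EY_i\|\ge t\}}{\#\{i:\ \dist(Y_i,D)<h\}\vee1}\right]\le5d\,e^{-ht/12}.
\end{equation}
\end{theorem}

The bound does not depend on $m$, on the means, or on the correlations. It suggests a test. If a small cell is far from $\Theta$ and its count is comparable to the counts of its neighbors, then few of its observations should come from true nulls.

\subsection{Construction using dyadic cells}

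A \emph{cell} is a cube $D=h(z+[0,1)^d)$, where $z\in\mathbb Z^d$ and $h=h_D\in\{\frac12,\frac14,\ldots\}$. Let $D^+=h(z+[-1,2)^d)$ be the union of $D$ and its neighbors, and let $t_D=\dist(D,\Theta)$. Let $w_D$ be $h_D$ times the probability of $D$ under the product of $d$ standard Cauchy distributions. The weights $w_D$ sum to 1 over all cells of all sizes. Write $N(D)=\#\{i:X_i\in D\}$ and $V(D)=\#\{i\in\CN:X_i\in D\}$.

\begin{procedure}\label{proc:local}
Given $\alpha\in(0,1)$, select every cell $D$ such that $N(D)\ge1$ and
\begin{equation}\label{eq:select}
5d\,e^{-h_Dt_D/12}\,N(D^+)\le\alpha w_D\,N(D).
\end{equation}
Reject $H_i$ if $X_i$ lies in a selected cell.
\end{procedure}

A selected cell must have $h_Dt_D\ge12\ln5$, so only finitely many cells need to be examined. The procedure uses $\CP$ only through distances to $\Theta$.

\begin{theorem}\label{thm:fdr}
Under \eqref{eq:joint}, for every $n$, Procedure \ref{proc:local} satisfies
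\[
\fdr\le E\Big[\sum_{D\ \mathrm{selected}}\frac{V(D)}{N(D)}\Big]\le\alpha .
\]
\end{theorem}

In particular, the largest false discovery proportion among the selected cells has expectation at most $\alpha$. In this sense the guarantee is local.

\subsection{Comparison with the oracle}

Suppose $n_1\ge1$, and let $G$ be the average of the distributions of the $X_i$ under false nulls. For a Borel set $U\subset\Reals^d$ and $B>0$, define
\[
\beta(U,B)=\sup\Big\{G(D):\ D\subset U \text{ Borel},\ \sum_{i\in\CN}P(X_i\in D)\le Bn_1\Big\},\qquad \beta^*=\beta(\Reals^d,1).
\]
This is the power of an oracle that knows the average null and non-null distributions and their proportions, and picks the best fixed rejection region. Any region with marginal FDR $EV/ER\le1/2$ is allowed in $\beta^*$. Thus $\beta^*$ is at least the power of the local FDR oracle of Sun and Cai \cite{suncai} at any level up to $1/2$.

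The following assumption is used only for power.

\medskip\noindent\textbf{Assumption A.} There is $\sigma\in(0,1]$ such that $\Sigma_i-\sigma^2I$ is positive semidefinite for all $i\in\CN$, and $G$ has a continuously differentiable density $g$ with $\int|\partial_jg|\le1/\sigma$ for $j=1,\ldots,d$.

\medskip
The condition on $G$ holds for every average of Gaussian distributions with covariances at least $\sigma^2I$, wherever their means are. For $\epsilon\in(0,1/2]$, let
\[
U_\epsilon=\Big\{x:\ \dist(x,\Theta)\ge\frac1\epsilon\ln\frac{2+\|x\|}{\alpha\epsilon}\Big\}.
\]

\begin{theorem}\label{thm:power}
There is a constant $C$, depending only on $d$ and $\sigma$, with the following property. Under Assumption A, for every $n$, $\Theta$, $\alpha$ and $\epsilon$, and any dependence among the observations, Procedure \ref{proc:local} satisfies
\[
\pow\ \ge\ \beta(U_\epsilon,1/\epsilon)-C\epsilon\ \ge\ \beta^*-G(U_\epsilon^c)-C\epsilon .
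\]
\end{theorem}

The procedure does not depend on $\sigma$ or $\epsilon$. The bound is uniform over the null means and over the number of false nulls. If $\Theta$ is bounded, no condition on the location of the signals is needed.

\begin{corollary}\label{cor:bounded}
Suppose $\Theta$ is bounded and Assumption A holds. There are $C$ and $a_0>0$, depending only on $d,\sigma,\alpha$ and $\Theta$, such that for $a\le a_0$ Procedure \ref{proc:local} satisfies
\[
\pow\ge\beta^*-C\,\frac{\ln\ln(1/a)}{\sqrt{\ln(1/a)}} .
\]
\end{corollary}

The corollary covers interval nulls, as well as nulls whose means and variances are unknown, bounded, and different from one hypothesis to another. Roquain and Verzelen \cite{rv} need stronger sparsity to mimic an oracle under independence, but they allow unbounded null parameters and alternatives with no smoothness.

\begin{example}
Let $\Theta=\{\theta:\theta_1\cdots\theta_d=0\}$, which for $d=2$ is the null of no mediation. Let $\CP$ allow every correlation matrix, so that the overlap between the $d$ samples is unknown as well. Suppose all $X_i$ are Gaussian with unit variances and covariances at least $\sigma^2I$. Suppose the means of the false nulls have norm $O(\sqrt{\ln n})$ and distance at least $t_n$ from $\Theta$, with $t_n/\ln\ln n\to\infty$. Taking $\epsilon\to0$ slowly in Theorem \ref{thm:power} gives
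\[
\pow\ge\beta^*-o(1),
\]
however the true nulls are spread over $\Theta$.

For instance, let the true nulls follow $N(0,I)$, and let the false nulls be shifted by $(\sqrt{2\ln(1/a)}+y)/\sqrt d$ in every coordinate, with $a\sim n^{-\kappa}$ and $y$ fixed. By the Neyman--Pearson lemma, $\beta^*\to\Phi(y)$. The procedure therefore matches the oracle inside the critical window, and not only in its boundary.
\end{example}

\section{Sharpness of the loss}\label{sec:lower}

Theorem \ref{thm:power} requires the distance of the signals from $\Theta$ to be large compared with the logarithm of their norm. We now show that no procedure can do with less in general.

Let $d=2$, let the null covariance be $I$, and suppose
\[
\{0\}\times[0,\infty)\ \subset\ \Theta\ \subset\ \{\theta:\min(\theta_1,\theta_2)\le0\}.
\]
This includes the mediation null, the replication null, and a half-plane. Let $\mathcal M_n(t,r)$ be the class of jointly Gaussian laws of $(X_1,\ldots,X_n)$ in which each $X_i$ has covariance $I$ and a mean of norm at most $r$, and each mean is either in $\Theta$ or at distance at least $t$ from $\Theta$. Define
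\[
\mathcal L_n(t,r)=\inf\ \sup_{\mathcal M_n(t,r)}\big[\fdr+(\beta^*-\pow)_+\big].
\]
The infimum is over all procedures, including randomized ones and ones that depend on $t$ and $r$. The second term is 0 if $n_1=0$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C,t_0>0$ such that, for $t\ge t_0$ and $r\ge t^4$,
\[
c\min\Big(1,\frac{\ln r}t\Big)\ \le\ \limsup_{n\to\infty}\mathcal L_n(t,r)\ \le\ \sup_n\mathcal L_n(t,r)\ \le\ C\min\Big(1,\frac{\ln r}t\Big).
\]
The upper bound is attained by Procedure \ref{proc:local} with $\alpha=1/t$.
\end{theorem}

In this range, therefore, vanishing FDR and oracle power can be achieved together, uniformly in $n$ and in the correlations, if and only if $t/\ln r\to\infty$.

\section{Discussion}\label{sec:disc}

Joint Gaussianity cannot be weakened to marginal Gaussianity in Theorem \ref{thm:ineq}. Let $m\bar\Phi(t)=1$. Draw one of $Y_1,\ldots,Y_m$, chosen at random, from $N(0,1)$ conditioned to exceed $t$. Set all the others equal to a single draw from $N(0,1)$ conditioned to be below $t$. Every $Y_i$ is standard normal. Yet for $D=[t,\infty)$ and $h=1$, the left side of \eqref{eq:ineq} tends to 1 as $t\to\infty$.

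The power results have three limitations. The oracle uses marginal distributions only, and one that also knew the correlations could do better. The loss is measured as a fraction of all false nulls, so the bound says little when the oracle itself has very low power. Finally, oracle power is not claimed for signals at a bounded distance from $\Theta$.

The constants in Procedure \ref{proc:local} were chosen to keep the proofs short. The procedure shows what is attainable, but it is too conservative for ordinary values of $n$. Procedure \ref{proc:bh} has small explicit constants and is the natural one to try in practice, although we have not studied it numerically. It would be useful to know the best exponent in \eqref{eq:ineq}, and whether the logarithm in Theorem \ref{thm:bh} is needed for $\rho>0$.

\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\section*{Appendix}

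A prime denotes a quantity computed from the copy $X'$ of the data constructed in the first lemma.

\section{Proofs for Section \ref{sec:bh}}

\begin{lemma}\label{lem:copy}
Assume \eqref{eq:joint} and let $\rho\in[0,1)$. One can construct $X$ and $X'$, each with the law of the data, and vectors $\zeta,\zeta'$, each with the law of $e=(X_i-\theta_i)_{i\in\CN}$, such that:
\begin{enumerate}
\item[1)] $e'=\rho e+\br\zeta$ and $\zeta'=\br e-\rho\zeta$, and the same identities hold with primed and unprimed variables exchanged;
\item[2)] $\zeta$ is independent of $X$, and $\zeta'$ is independent of $X'$;
\item[3)] $X$ and $X'$ are conditionally iid given a random vector $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W,W_1,W_2$ be independent, each with the law of the centered null observations. Put
\begin{gather*}
e=\sqrt\rho\,W+\sqrt{1-\rho}\,W_1,\qquad e'=\sqrt\rho\,W+\sqrt{1-\rho}\,W_2,\\
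\zeta=(e'-\rho e)/\br,\qquad \zeta'=(e-\rho e')/\br .
\end{gather*}
Part 1) follows by substitution. The four vectors are jointly Gaussian, and each has the same covariance as $W$. Moreover $\zeta$ is uncorrelated with $e$, and $\zeta'$ with $e'$. Complete $X$ by drawing the observations under false nulls from their conditional law given $e$. Complete $X'$ from $e'$ in the same way, using independent auxiliary randomness each time. Parts 2) and 3) follow.
\end{proof}

By part 3), $(X,X')$ is exchangeable, and for any bounded function $\eta$ of the data,
\begin{equation}\label{eq:psd}
E[\eta\eta']=E\big[(E[\eta\mid W])^2\big]\ge(E\eta)^2 .
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $q(j,k)=\min(j/k,k/j)$ and $c_n=\sum_{l=1}^n(2l-1)^{-1}$. For all real $x_1,\ldots,x_n$,
\[
\Big(\sum_kx_k\Big)^2\le c_n\sum_{j,k}q(j,k)x_jx_k .
\]
\end{lemma}

\begin{proof}
Let $T_l=\sum_{k\ge l}x_k/k$. Since $q(j,k)=(jk)^{-1}\sum_{l\le\min(j,k)}(2l-1)$, the double sum equals $\sum_l(2l-1)T_l^2$. Also $\sum_lT_l=\sum_kx_k$. Apply the Cauchy--Schwarz inequality.
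\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bh}]
In 1) and 2) we may assume $\CN\ne\emptyset$.

1) Let $\eta=V/(R\vee1)$. If $R\ge1$, let $\tau=s_{(R)}$. Then exactly $R$ observations lie in $D_\tau$, and $nM_n(\tau)\le bR$. If $R=0$, let $\tau=-\infty$ and $D_\tau=\emptyset$. Define
\[
A=\#\{i\in\CN:X_i'\in D_\tau,\ \zeta_i'\in K\},\qquad
B=\#\{i\in\CN:X_i'\in D_{\tau'},\ \zeta_i'\notin K\}.
\]
Given $X$, the pair $(X_i',\zeta_i')$ has the law of $(x^*,\zeta^*)$ in \eqref{eq:u}, with $x=X_i$ and parameters $(\theta_i,\Sigma_i)$. Given $X'$, we have $\zeta_i'\sim N(0,\Sigma_i)$. Hence
\begin{equation}\label{eq:AB}
E[A\mid X]\le bR,\qquad E[B\mid X']\le\gamma V'.
\end{equation}

Write $q=q(R\vee1,R'\vee1)$. If $\tau'\le\tau$, then $V'\le A+B$. Since $q\le(R'\vee1)/(R\vee1)$ and $\eta q\le1$,
\[
\eta\eta' q\,\cf{\tau'\le\tau}\le\frac{\eta A}{R\vee1}+\frac{B}{R'\vee1}.
\]
By \eqref{eq:AB}, the right side has expectation at most $(b+\gamma)E\eta$. Exchangeability then gives
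\[
E[\eta\eta'q]\le2(b+\gamma)E\eta .
\]
For a lower bound, let $x_k=E[\eta\cf{R=k}\mid W]$. By conditional independence, Lemma \ref{lem:kernel} and Jensen's inequality,
\[
E[\eta\eta'q]=E\sum_{j,k}q(j,k)x_jx_k\ge\frac{E[(E[\eta\mid W])^2]}{c_n}\ge\frac{(E\eta)^2}{c_n}.
\]
Thus $\fdr=E\eta\le2c_n(b+\gamma)$, which is the first bound. The second follows from $1/(k-1/2)\le\int_{k-1}^kdx/x$ for $k\ge2$.

2) Now let $\eta=\cf{V\ge1}$ and $\tau=\min_{i\in\CN}s_i$. Let $\iota$ be the first index attaining the minimum, and define $A$ as before with this $\tau$. Because $M_n$ is nondecreasing, $E[A\mid X]\le nM_n(\tau)\le b$ when $\eta=1$. Also
\[
\eta\eta'\cf{\tau'\le\tau}\le\eta A+\eta'\cf{\zeta'_{\iota'}\notin K}.
\]
The right side has expectation at most $(b+\gamma)E\eta$. By \eqref{eq:psd} and exchangeability, $(E\eta)^2\le2(b+\gamma)E\eta$.

3) Let $k$ be the number of observations in $D_t$. If one of them is not rejected, then $k>R$, and so $M_n(t)\ge M_n(s_{(k)})>bk/n$. The number not rejected is therefore always at most $nM_n(t)/b$.
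\end{proof}

\section{Proofs for Section \ref{sec:local}}

\begin{proof}[Proof of Theorem \ref{thm:ineq}]
Let $e_i=Y_i-EY_i$ and fix $T\ge t$. Put
\[
N=\#\{i:\dist(Y_i,D)<h\},\qquad S=\{i:Y_i\in D,\ T\le\|e_i\|<2T\},\qquad \eta=\frac{|S|}{N\vee1}.
\]
Then $\eta\le1$. Apply Lemma \ref{lem:copy} to $(Y_i)$ with $\rho=1-h/(3T)\in[0,1)$, and let $c=\br T/(1+\rho)$. We have
\[
\br c=(1-\rho)T,\qquad \br T-\rho c=c,\qquad c^2=\frac{1-\rho}{1+\rho}\,T^2\ge\frac{hT}6 .
\]
In particular, $P(\|\zeta_i\|\ge c)\le p:=de^{-hT/12}$ for every $i$, and the same holds for $\zeta_i'$.

Write $|S'|=A+B$, where $A$ counts the $i\in S'$ with $\|\zeta_i'\|\le c$. Since $\zeta'$ is independent of $Y'$,
\[
E[B\mid Y']\le p|S'| .
\]
For each $i$ counted in $A$, part 1) of Lemma \ref{lem:copy} gives
\begin{align*}
\|Y_i-Y_i'\|&=\|\br\zeta_i'-(1-\rho)e_i'\|<3(1-\rho)T=h,\\
\|\zeta_i\|&=\|\br e_i'-\rho\zeta_i'\|\ge\br T-\rho c=c .
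\end{align*}
Thus $A\le\#\{i:\dist(Y_i,D)<h,\ \|\zeta_i\|\ge c\}$. Since $\zeta$ is independent of $Y$,
\[
E[A\mid Y]\le pN .
\]
Now
\[
\eta\eta'\cf{N\le N'}\le\frac{\eta A}{N\vee1}+\frac B{N'\vee1},
\]
and the right side has expectation at most $2pE\eta$. By \eqref{eq:psd} and exchangeability, $(E\eta)^2\le4pE\eta$. Hence $E\eta\le4de^{-hT/12}$.

Let $x=e^{-ht/12}$ and sum over $T=t,2t,4t,\ldots$. The left side of \eqref{eq:ineq} is at most $4dx/(1-x)$. This is at most $5dx$ if $x\le1/5$. If $x>1/5$, then \eqref{eq:ineq} is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fdr}]
Every false rejection lies in a selected cell, and $R\ge N(D)$ for every selected $D$. This gives the first inequality. By \eqref{eq:select} and $N(D^+)\ge V(D^+)\vee1$, a selected cell satisfies
\[
\frac{V(D)}{N(D)}\le\frac{\alpha w_D}{5d\,e^{-h_Dt_D/12}}\cdot\frac{V(D)}{V(D^+)\vee1}.
\]
A null observation in $D$ is at distance at least $t_D$ from its mean, and $D^+$ contains every point at distance less than $h_D$ from $D$. By Theorem \ref{thm:ineq}, applied to the null observations, the last ratio has expectation at most $5d\,e^{-h_Dt_D/12}$. (If $h_D>3t_D$, this bound exceeds 1 and holds trivially.) Summing over all cells gives $\alpha\sum_Dw_D=\alpha$.
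\end{proof}

For the power, let $f$ be $1/n_1$ times the sum of the densities of the null observations, and let $F(D)=\int_Df$. The constraint in $\beta(U,B)$ then reads $F(D)\le B$. The next lemma shows that little is lost when $f$ is replaced by its maximum over a small neighborhood, however steep $f$ is.

\begin{lemma}\label{lem:dilate}
Under Assumption A, let $h\le\sigma^2/(6d)$, with $m=1/h$ an integer. Let $f^+(x)=\sup\{f(y):\|y-x\|\le2h\}$. For every $\lambda>0$,
\[
\int\big[\min(g,\lambda f^+/8)-\min(g,\lambda f)\big]_+\le3\cdot2^d(1+2d/\sigma)\,h .
\]
\end{lemma}

\begin{proof}
We may assume $\CN\ne\emptyset$, so that $f>0$. For each $x$, the function $y\mapsto f(y)e^{|y-x|^2/(2\sigma^2)}$ is a sum of log-convex functions, and hence is log-convex. Its maximum over the cube $\|y-x\|\le2h$ is attained at a vertex $x+v$, where $v\in\{-2h,2h\}^d$. For each such $v$,
\begin{equation}\label{eq:small}
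m|v|^2/\sigma^2=4dh/\sigma^2\le\ln2 .
\end{equation}
In particular, $f^+(x)\le2\max_vf(x+v)$.

Define
\[
E_v=\{x:\lambda f(x)<g(x),\ f(x+v)>4f(x)\},\qquad
\psi_v(x)=\cf{x\in E_v}\min\{g(x),\lambda f(x+v)\}.
\]
If the integrand is positive at $x$, then $\lambda f(x)<g(x)$ and $f^+(x)>8f(x)$. In that case $x\in E_v$ for the maximizing $v$, and the integrand is at most $\psi_v(x)$. It is thus enough to show that $\int\psi_v\le3(1+2d/\sigma)h$ for each $v$.

Fix $x$ and $v$, and let $x_j=x+jv$. We claim that
\begin{equation}\label{eq:line}
\sum_{j=0}^{m-1}\psi_v(x_j)\le3\max_{0\le j<m}g(x_j).
\end{equation}
Let $j_0$ and $j_1$ be the first and last indices in this range with $x_j\in E_v$. If there are none, the sum is 0. Put $\Delta_j=\ln f(x_{j+1})-\ln f(x_j)$. Log-convexity gives $\Delta_{j+1}\ge\Delta_j-|v|^2/\sigma^2$. Since $\Delta_{j_0}>\ln4$, \eqref{eq:small} yields $\Delta_j\ge\ln2$ for $j_0\le j<m$. Consequently,
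\[
\sum_{j_0\le j<j_1}\psi_v(x_j)\le\lambda\sum_{j_0\le j<j_1}f(x_{j+1})\le2\lambda f(x_{j_1})\le2g(x_{j_1}).
\]
Adding $\psi_v(x_{j_1})\le g(x_{j_1})$ proves \eqref{eq:line}.

By Assumption A, $\int|g(x+v)-g(x)|\,dx\le2dh/\sigma$. Integrating \eqref{eq:line} over $x$ gives
\[
m\int\psi_v\le3\Big(1+m\int|g(x+v)-g(x)|\,dx\Big)\le3(1+2d/\sigma).\qedhere
\]
\end{proof}

We also use the $L^1$ Poincar\'e inequality on cubes. If $g_h$ is obtained by averaging $g$ over the cubes of a grid of side $h$, then
\begin{equation}\label{eq:poincare}
\int|g-g_h|\le h\sum_j\int|\partial_jg|\le dh/\sigma .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:power}]
The second inequality follows by intersecting a region with $U_\epsilon$. To prove the first, let $A_d=24[\ln(5d\pi^d)+2d+3]$. We may assume $2A_d\epsilon\le\sigma^2/(6d)$, since otherwise the bound is trivial for large $C$. Let $h$ be the power of 2 with $A_d\epsilon\le h<2A_d\epsilon$. Let $\mathcal D$ be the set of cells of side $h$ that meet $U_\epsilon$, and let $U$ be their union.

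We first bound the ratio of counts needed for selection. Let $D\in\mathcal D$ and $x\in D\cap U_\epsilon$, and put $\Lambda=\ln[(2+\|x\|)/(\alpha\epsilon)]>1$. Then $t_D\ge\Lambda/\epsilon-h\ge\Lambda/(2\epsilon)$ and $w_D\ge h^{d+1}\pi^{-d}(2+\|x\|)^{-2d}$. As $h\ge\epsilon$,
\[
\ln\frac{5d}{\alpha w_Dh^2}\le[\ln(5d\pi^d)+2d+3]\Lambda=\frac{A_d\Lambda}{24}\le\frac{ht_D}{12}.
\]
By \eqref{eq:select}, a cell $D\in\mathcal D$ that is not selected therefore has $N(D)\le h^2N(D^+)$.

Consider the false nulls with $X_i\in D$ that are not rejected. Their number is at most $N(D)-V(D)$, and it is also at most $h^2N(D^+)$. Its expectation, divided by $n_1$, is thus at most
\[
\min\{G(D),\,h^2F(D^+)\}+h^2G(D^+).
\]
This step uses only the marginal distributions.

Let $\lambda=8\cdot3^dh^2$. For $x\in D$, we have $G(D)=h^dg_h(x)$ and $h^2F(D^+)\le h^d\lambda f^+(x)/8$. Also $\sum_{D\in\mathcal D}G(D^+)\le3^d$. Summing over $\mathcal D$, and then applying \eqref{eq:poincare} and Lemma \ref{lem:dilate}, we obtain
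\begin{align*}
\pow&\ge G(U)-\int_U\min(g_h,\lambda f^+/8)-3^dh^2\\
&\ge G(U)-\int_U\min(g,\lambda f)-C_1h\ =\ \int_U(g-\lambda f)_+-C_1h,
\end{align*}
where $C_1$ depends only on $d$ and $\sigma$. On the other hand, any $D_0\subset U_\epsilon$ with $F(D_0)\le1/\epsilon$ satisfies
\[
G(D_0)\le\int_U(g-\lambda f)_++\lambda/\epsilon .
\]
Since $h<2A_d\epsilon$, both $C_1h$ and $\lambda/\epsilon$ are at most a constant times $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bounded}]
Constants here depend only on $d,\sigma,\alpha$ and $\Theta$. Since $\Theta$ is bounded, every $x\notin U_\epsilon$ has $\|x\|\le C_1\epsilon^{-1}\ln(1/\epsilon)$. By Hadamard's inequality, $\det\Sigma_i\le1$. Hence, for $a\le1/2$ and $x\notin U_\epsilon$,
\[
f(x)\ge\frac{(2\pi)^{-d/2}}{2a}\exp\{-C_2\epsilon^{-2}\ln^2(1/\epsilon)\}.
\]
Let $\ell=\ln(1/a)$ and $\epsilon=C_3(\ln\ell)/\sqrt\ell$, with $C_3^2=\max(1,2C_2)$. For small $a$, we have $\epsilon\le1/2$ and the exponent is at least $-\ell/2$.

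If $F(D)\le1$, it follows that $D\setminus U_\epsilon$ has volume at most $C_4\sqrt a$. Using \eqref{eq:poincare} with side $\epsilon$, together with $g_\epsilon\le\epsilon^{-d}$, we get
\[
G(D\setminus U_\epsilon)\le C_4\sqrt a\,\epsilon^{-d}+d\epsilon/\sigma\le C_5\epsilon
\]
for small $a$. Thus $\beta^*\le\beta(U_\epsilon,1/\epsilon)+C_5\epsilon$, and Theorem \ref{thm:power} finishes the proof.
\end{proof}

\section{Proofs for Section \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For the upper bound, take $\alpha=1/t$ and $\epsilon=4(\ln r)/t$. The loss never exceeds 2, so we may assume $\epsilon\le1/2$. Suppose $x$ is within distance $t/2$ of the mean of a false null. Then $\dist(x,\Theta)\ge t/2$, and for large $t$,
\[
\ln\frac{2+\|x\|}{\alpha\epsilon}\le\ln(2rt^2)\le2\ln r .
\]
So $x\in U_\epsilon$, and hence $G(U_\epsilon^c)\le2e^{-t^2/8}$. By Theorems \ref{thm:fdr} and \ref{thm:power}, the loss is at most $1/t+2e^{-t^2/8}+C\epsilon=O(\epsilon)$.

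For the lower bound, let $J=\lfloor r/t\rfloor$ and $m=\lfloor1/\bar\Phi(t)\rfloor$. For large $t$, we have $J\ge\sqrt r\ge t^2$ and $m\ge e^{t^2/2}$. Under $P_0$, let $Z_1,\ldots,Z_{Jm}$ be independent Gaussian vectors with covariance $I$, such that $m$ of them have mean $(0,jt)$ for each $j=1,\ldots,J$. Let $P_l$ be obtained from $P_0$ by adding $(t,0)$ to the mean of $Z_l$. The data consist of $k$ identical copies of each $Z_l$, where $k\ge1$ is arbitrary. With $n=kJm$, all these laws belong to $\mathcal M_n(t,r)$.

Under $P_l$ we have $n_1=k$. If $Z_l$ has mean $(t,jt)$, consider the region $[t,\infty)\times[jt-t/2,\,jt+t/2)$. The translates of the second factor by multiples of $t$ are disjoint. The expected number of null observations in the region is therefore at most $km\bar\Phi(t)\le n_1$. Hence
\begin{equation}\label{eq:orc}
\beta^*\ge\tfrac12-\bar\Phi(t/2).
\end{equation}

Fix a procedure and let $p=P_0(R\ge1)$, which is its FDR under $P_0$. Put
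\[
y=\min\Big(1,\frac{\ln J}{2t}\Big),\qquad L_l=e^{tZ_{l1}-t^2/2}\,\cf{Z_{l1}\le t+y},\qquad \bar L=\frac1{Jm}\sum_lL_l ,
\]
where $Z_{l1}$ is the first coordinate of $Z_l$. The power under $P_l$ is at most
\[
P_l(R\ge1)\le\bar\Phi(y)+E_0[L_l\cf{R\ge1}].
\]
Under $P_0$, the $L_l$ are independent, have mean at most 1, and are bounded by $e^{t^2/2+ty}$. So $\mathrm{Var}_0(\bar L)\le e^{ty}/J\le J^{-1/2}\le1/t$. By the Cauchy--Schwarz inequality,
\[
E_0[\bar L\cf{R\ge1}]\le p+\sqrt{p/t}\le2p+1/t .
\]
For some $l$, the power under $P_l$ is thus at most $\bar\Phi(y)+2p+1/t$.

Now use \eqref{eq:orc} and the bound $\frac12-\bar\Phi(y)\ge y/3$ for $y\in[0,1]$. The loss under $P_l$ plus twice the loss under $P_0$ is at least
\[
y/3-1/t-\bar\Phi(t/2).
\]
Since $y\ge(\ln t)/t$, this is at least $y/6$ for large $t$. Therefore $\mathcal L_n(t,r)\ge y/18$. Finally, $y\ge\frac14\min(1,(\ln r)/t)$, and $k$ was arbitrary.
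\end{proof}

\end{document}
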